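# On the Optimal Amount of Rejection in Random Walk Based Graph Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A random walk sampler can correct its degree bias by re-weighting, by rejecting moves, or by a mixture of the two. The rejection-controlled Metropolis-Hastings (RCMH) algorithm of Li et al. sets the mixture by a parameter $\alpha$, which has so far been chosen by experiment. We determine the best mixture for estimating the average of a bounded attribute from one uniformly random seed. Suppose that, for every $j$, all but a $2^{-j}$ fraction of the $n$ nodes lie below a degree threshold and induce a subgraph of algebraic connectivity at least $1/\tau$. Suppose also that the nodes below this threshold have total degree at most $nD_j$. Then a Metropolis walk built from these data has error $O(\varepsilon)$ after $\tau\varepsilon^{-2}(\sum_{2^{-j}\ge\varepsilon}\sqrt{2^{-j}D_j})^2$ queries. If $\tau$, the $D_j$ and the thresholds are large enough, every adaptive crawler has worst-case error $\Omega(\varepsilon)$ with this budget. We then consider graphs with degree exponent $\gamma$ in which a threshold $x$ excludes an $O(x^{-\kappa})$ fraction of the nodes, where $\kappa>0$ and $\gamma-2\le\kappa\le\gamma-1$. The worst-case error of RCMH after $T$ queries does not decay if $\alpha<2-\gamma$. It has order $T^{-1/2}$ if $2-\gamma<\alpha<\kappa$, and order $T^{-\kappa/(\kappa+\alpha)}$ if $\alpha$ exceeds both bounds. If $\kappa<2-\gamma$, no crawler attains $T^{-1/2}$. On large configuration models with $\gamma>2$ and minimum degree $\delta\ge3$, the transition occurs at $\alpha=\delta(\gamma-2)$.**

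## I. Introduction

Most online social networks can be measured only by crawling. A crawler starts at a seed, downloads neighbor lists, and estimates a node average from what it sees. A random walk favors nodes of high degree, so the crawler has to correct a bias.

There are two standard corrections. The re-weighted random walk (RW) accepts every move and divides each observation by the degree. The Metropolis-Hastings walk (MH) rejects enough moves to make the stationary distribution uniform. Experiments usually favor RW [1], [2]. Li, Yu, Qin, Mao and Jin [3] identified a *large deviation* problem in RW and a *sample rejection* problem in MH. Their RCMH algorithm accepts a move from $u$ to $v$ with probability $\min\{1,(d_u/d_v)^\alpha\}$, which gives RW at $\alpha=0$ and MH at $\alpha=1$. They recommend $\alpha\le0.3$ on the basis of four datasets. A later review lists the theoretical effect of $\alpha$ as unsolved [4].

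The known complexity bounds do not settle this matter. With mixing time $t_{\rm mix}$ and average degree $d_{\rm avg}$, error $\varepsilon$ costs $\Theta(t_{\rm mix}d_{\rm avg}/\varepsilon^2)$ queries in the worst case [5], [6]. A walk that never rejects a proposal attains this bound. Hence these two parameters cannot show when rejection helps.

**Our contributions.** We describe a graph by what remains well connected after its hubs are removed. All errors below are bounded in probability, for attributes in $[0,1]$ and a uniformly random seed.

First, we give a walk whose query cost is the expression in the abstract (Theorem 3.2). Under explicit largeness conditions on the parameters, no adaptive crawler does better in the worst case (Theorem 3.4). The bound $t_{\rm mix}d_{\rm avg}/\varepsilon^2$ corresponds to removing no hubs. The new cost can stay bounded while $d_{\rm avg}$ tends to infinity.

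Second, we find the exact worst-case error exponent of RCMH on the scale-free classes defined in Section II, away from the boundary values (Theorem 4.1 and Table I). The large deviation problem imposes $\alpha>2-\gamma$, and the rejection problem imposes $\alpha<\kappa$. When $0<2-\gamma<\kappa<1$, an intermediate $\alpha$ beats both RW and MH by a power of $T$. When $\kappa<2-\gamma$, every crawler loses the rate $T^{-1/2}$.

Third, we locate the transition on individual graphs. On every expander with degree exponent $\gamma>2$, each $\alpha<\gamma-2$ gives the rate $T^{-1/2}$. This threshold is exact when the hubs carry leaves in proportion to their degrees (Theorem 5.1). On the configuration model with $\gamma>2$ and minimum degree $\delta\ge3$, the threshold is $\delta(\gamma-2)$ in the large-graph limit (Theorem 5.2). There MH estimates the degree distribution at a polynomially worse rate than RW whenever $\gamma<2+1/\delta$.

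TABLE I: Worst-case error after $T$ queries on the class $\mathcal S(\gamma,\kappa)$

| Algorithm | Range | Order of the error |
|---|---|---|
| RCMH | $\alpha<2-\gamma$ | $1$ |
| RCMH | $2-\gamma<\alpha<\kappa$ | $T^{-1/2}$ |
| RCMH | $\alpha>\max\{2-\gamma,\kappa\}$ | $T^{-\kappa/(\kappa+\alpha)}$ |
| Best crawler | $\kappa>2-\gamma$ | $T^{-1/2}$ |
| Best crawler | $\kappa<2-\gamma$ | $T^{-\kappa/(\kappa+2-\gamma)}$ |

**Organization.** Section II gives the model. Section III presents the optimal walk and the lower bound. Section IV analyzes RCMH, and Section V treats expanders and random graphs. Section VI concludes.

**Further related work.** The closest result is the lower bound of Chierichetti and Haddadan [6], from which we borrow the device of hiding stars behind rare edges. Kurant et al. [7] apply stratified sampling to weighted walks. Our square-root allocation follows the same principle, which goes back to Neyman and also underlies multilevel Monte Carlo [8]. Kosowski [9] mixes the stationary weights of RW and MH to match the commute times of both. Ben-Eliezer et al. [10] use core-periphery structure to draw many nodes cheaply. Franks and Vihola [11] compare re-weighting and rejection through asymptotic variances.

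Our error bound splits an attribute into a part of finite variance and a small remainder, as is done with weak Poincaré inequalities [12]. The mechanism that slows RCMH is that of trap models, which have been studied on networks by mean-field methods [13].

## II. Background and Motivation

Let $G=(V,E)$ have $n$ nodes and degrees $d_u\ge1$. Our upper bounds allow loops and parallel edges. The graphs constructed for our lower bounds are simple and connected.

An attribute is a function $f:V\to[0,1]$, and the goal is to estimate $\bar f=\frac1n\sum_uf(u)$. A crawler receives the name of one uniformly random node. A query on a name it has seen returns the attribute of that node and the set of names of its neighbors. Names are arbitrary. Memory and computation are free, and so is repeating a query.

A guarantee for a random seed holds for most fixed seeds, by Markov's inequality. An arbitrary seed can also be converted into a nearly uniform one at a one-time cost of $O(t_{\rm mix}d_{\rm avg})$ queries [5].

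**Weighted walks.** Let $m_u=m(d_u)\ge1$ and $Z=\frac1n\sum_um_u$. Algorithm 1 is reversible with respect to $\mu(u)=m_u/(nZ)$. The stationary flow through an edge $uv$ is $c_{uv}/(nZ)$, where

$$c_{uv}=\min\{m_u/d_u,\ m_v/d_v\}.$$

RCMH is the case $m(d)=d^{1-\alpha}$ with $\alpha\in[0,1]$, for which $c_{uv}=\max\{d_u,d_v\}^{-\alpha}$.

**Algorithm 1** Weighted walk with $T$ queries

1. Let $X_0$ be the seed.
2. For $i=1,\dots,T-1$, put $u=X_{i-1}$ and query a random neighbor $v$ of $u$. Set $X_i=v$ with probability $\min\{1,m_vd_u/(m_ud_v)\}$, and $X_i=u$ otherwise.
3. Return $\hat f=\sum_{i<T}\frac{f(X_i)}{m_{X_i}}\Big/\sum_{i<T}\frac1{m_{X_i}}$.

**Cores.** A set $W\subseteq V$ is an $(x,h,\tau)$-*core* if its nodes have degree at most $x$ in $G$, if $|W|\ge(1-h)n$, and if

$$\min_{a\in\mathbb R}\sum_{u\in W}(\varphi(u)-a)^2\le\tau\sum_{uv\in E(W)}(\varphi(u)-\varphi(v))^2\quad\text{for all }\varphi. \tag{1}$$

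Inequality (1) says that the induced subgraph has algebraic connectivity at least $1/\tau$. We call the sum on its right the *energy* of $\varphi$. Cores measure robustness to the removal of hubs, in the spirit of [14].

Let $(x_j)_{j\ge2}$ be strictly increasing integers, and let $(D_j)_{j\ge2}$ be nondecreasing. A graph has *profile* $(\tau,x_j,D_j)$ if, for every $j\ge2$, it has an $(x_j,2^{-j},\tau)$-core and

$$\sum_{u:\,d_u\le x_j}d_u\le nD_j .$$

Taking every core equal to $V$ shows that each connected graph has a profile with $\tau=O(t_{\rm mix})$ and $D_j=d_{\rm avg}$.

**Scale-free classes.** Fix constants $A$ and $\tau$. A graph has *degree exponent* $\gamma>1$ if, for all $x\ge1$, at most $Anx^{1-\gamma}$ nodes have degree above $x$. It is $\kappa$-*robust to depth* $J$ if it has an $(A2^{j/\kappa},2^{-j},\tau)$-core for $2\le j\le J$. The class $\mathcal S(\gamma,\kappa)$ consists of the graphs of all sizes that have degree exponent $\gamma$ and are $\kappa$-robust to every depth.

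The natural range is $\gamma-2\le\kappa\le\gamma-1$, with $\kappa>0$. At the upper end, a core omits about as many nodes as there are hubs. At the lower end, it omits about one node per edge incident to a hub.

**A testing bound.** We use the following standard form of Le Cam's two-point method.

*Lemma 2.1:* Let $f$ vanish outside a family of disjoint blocks of bounded size, and let it equal an independent random bit on each block. Block $i$ has mean $1/2$ under $\mathbb P_0$ and mean $1/2+\theta_i$ under $\mathbb P_1$, where $0\le\theta_i\le1/4$. Suppose that the two expectations of $\bar f$ differ by at least a fixed $\varepsilon'>0$. Suppose that an estimator reads an adaptively chosen set $\mathcal I$ of blocks with $\mathbb E_0\sum_{i\in\mathcal I}\theta_i^2\le1/200$. Then, for large $n$ and some $f$, its error is at least $\varepsilon'/3$ with probability at least $1/3$.

*Proof:* One bit contributes relative entropy $-\frac12\ln(1-4\theta_i^2)\le4\theta_i^2$. By the chain rule and Pinsker's inequality, the two laws of the output are within $1/10$ in total variation. Under either law, $\bar f$ concentrates as $n\to\infty$. If the conclusion failed, comparing the output with the midpoint of the two expectations would separate the laws by $1/3-o(1)$. ■

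We can now state our questions. Which weights $m$ are best for a given profile? Can a crawler that is not a random walk do better? For which $\alpha$ is RCMH optimal?

## III. The Optimal Weighted Walk

We first bound the error for arbitrary weights. We then optimize the weights and prove the lower bound. In this section $C$ and $c$ denote positive absolute constants.

### A. The error of a weighted walk

For $b:V\to\mathbb R$, put $M_T(b)=\frac ZT\sum_{i<T}b(X_i)/m_{X_i}$. Then $\hat f-\bar f=M_T(f-\bar f)/M_T(1)$.

*Theorem 3.1:* For $2\le j\le J$, let $V_j$ be an $(x_j,2^{-j},\tau)$-core whose edges all satisfy $c_{uv}\ge g_j$. Put

$$\Delta=2^{-J}+\Big(\frac{Z\tau}{T}\sum_{j=2}^J\frac{2^{-j}}{g_j}\Big)^{1/2}.$$

For the walk started from $\mu$, every attribute satisfies

$$\mathbb E_\mu|M_T(f-\bar f)|\le C\Delta. \tag{2}$$

From a uniform seed, $|\hat f-\bar f|\le CZ\Delta/\eta^2$ with probability at least $1-2\eta$, for every $\eta>0$.

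*Proof:* Let $f_0=f-\bar f$ and $I=\bigcap_jV_j$, so that $|I|\ge n/2$. The sets $B_j=V_j\setminus\bigcup_{i<j}V_i$ are disjoint, and $|B_j|\le4\cdot2^{-j}n$. Define

$$b_j=f_0\mathbf 1_{B_j}-\frac{\sum_{u\in B_j}f_0(u)}{|I|}\mathbf 1_I,\qquad b=\sum_jb_j,\qquad r=f_0-b .$$

Each $b_j$ is supported on $V_j$, sums to zero, and has $\|b_j\|_2^2\le C2^{-j}n$. At most $2^{-J}n$ nodes lie in no $B_j$, and $f_0$ sums to zero. Therefore $\|r\|_1\le2^{1-J}n$, and $\mathbb E_\mu|M_T(r)|\le2^{1-J}$.

Let $F_j$ be the electrical flow in $G[V_j]$ with unit conductances and divergence $b_j$. By (1), $\|F_j\|_2^2\le\tau\|b_j\|_2^2$. Summing a geometric series of norms gives $\|\sum_{j\ge i}F_j\|_2^2\le C\tau n2^{-i}$. Put $F=\sum_jF_j$, and group the edges by the first core that contains them. We obtain

$$\mathcal E:=\sum_e\frac{F(e)^2}{c_e}\le\sum_{i=2}^J\frac1{g_i}\Big\|\sum_{j\ge i}F_j\Big\|_2^2\le C\tau n\sum_{i=2}^J\frac{2^{-i}}{g_i}.$$

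Let $P$ be the transition matrix. Summation by parts and the Cauchy-Schwarz inequality give, for every $\psi$,

$$\langle b/m,\psi\rangle_\mu^2\le\frac{\mathcal E}{nZ}\,\langle\psi,(\mathrm{Id}-P)\psi\rangle_\mu .$$

Hence the spectral measure $\nu$ of $b/m$ satisfies $\int(1-\lambda)^{-1}d\nu\le\mathcal E/(nZ)$. For $-1\le\lambda<1$ we have $\sum_{|k|<T}(1-|k|/T)\lambda^{|k|}\le2/(1-\lambda)$. It follows that $\mathbb E_\mu M_T(b)^2\le2Z\mathcal E/(nT)$, which proves (2).

The uniform distribution has density $Z/m\le Z$ with respect to $\mu$. So, from a uniform seed, $|M_T(f_0)|\le CZ\Delta/\eta$ with probability at least $1-\eta$.

It remains to bound the denominator. Extend the stationary walk indefinitely and put $w_i=Z/m_{X_i}$. Call $i$ *light* if $w_i+\dots+w_{i+T-1}\le\eta T$. All light indices in $[0,T)$ lie in the window that starts at the first of them. Thus $\sum_{i<T}w_i\mathbf 1\{i\text{ light}\}\le\eta T$. By stationarity,

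$$\mathbb P_{\rm uniform}(M_T(1)\le\eta)=\mathbb E_\mu[w_0\mathbf 1\{0\text{ light}\}]\le\eta .$$

Dividing the two bounds completes the proof. ■

### B. Choosing the weights

Fix a profile and $0<\varepsilon\le1/4$. Define

$$J=\lfloor\log_2(1/\varepsilon)\rfloor,\qquad S=\sum_{j=2}^J\sqrt{2^{-j}D_j},\qquad T_\varepsilon=\frac{\tau S^2}{\varepsilon^2},\qquad g_j=\frac1S\sqrt{\frac{2^{-j}}{D_j}} .$$

For $d\le x_J$, let $j$ be the least index with $d\le x_j$, and set

$$m(d)=\max\{1,\ d\,g_j\}. \tag{3}$$

For $d>x_J$, set $m(d)=1$.

*Theorem 3.2:* On every graph with the given profile, Algorithm 1 with the weights (3) and $T\ge T_\varepsilon$ has error at most $C\varepsilon/\eta^2$ with probability at least $1-2\eta$.

*Proof:* We have $Z\le1+\sum_jD_jg_j=2$. The $g_j$ decrease, so every edge of the $j$th core has $c_{uv}\ge g_j$. Also $\sum_j2^{-j}/g_j=S^2$ and $2^{-J}<2\varepsilon$. Now apply Theorem 3.1. ■

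If all $D_j\le d_{\rm avg}$, then $S^2\le3d_{\rm avg}$. For a random seed we thus recover the bound of [6].

At a logarithmic cost, the weights can be chosen from the degree distribution alone. The next rule adapts the $1/k$ ensemble of Hesselbo and Stinchcombe [15].

*Corollary 3.3:* Let $D(d)=\frac1n\sum_{u:d_u\le d}d_u$, let $\psi(t)=t\ln^2t$, and let $m(d)=\max\{1,d/\psi(2+D(d))\}$. For every profile of the graph, the conclusion of Theorem 3.2 holds once $T\ge T_\varepsilon\ln^2(2+D_J)$.

*Proof:* We have $Z\le1+\int_2^\infty dt/\psi(t)<3$. Apply Theorem 3.1 with $1/g_j=\psi(2+D_j)$. Since $D_j\ge3/4$, this is at most $4D_j\ln^2(2+D_J)$. Finally, $\sum_j2^{-j}D_j\le S^2$. ■

### C. A lower bound for all crawlers

*Theorem 3.4:* There is an absolute constant $\tau_0$ with the following property. Suppose that $\tau\ge\tau_0$, that $D_2\ge8$, and that $x_j\ge\tau2^jD_j$ for all $j$. For every crawler making $T\le T_\varepsilon$ queries, some graph with this profile and some attribute force an error of at least $c\varepsilon$ with probability at least $1/3$.

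The proof uses the following graphs.

**The construction.** The *base* is a cubic expander on $n_0$ nodes, which satisfies (1) with an absolute integer constant $\tau_B$. A *level* with parameters $(x,s,q,N)$, where $1\le s\le x/4$, has $N$ hubs that form an $(x-2s)$-regular graph. Each hub is joined to $s$ base nodes and to the centers of $s$ stars of its own. Each star has $q$ nodes. Thus every hub has degree $x$. Over all levels, each base node is joined to at most one hub.

The base together with any collection of levels, all with the same $q$, satisfies (1) with constant $7q\tau_B$. To see this, let $a$ be the mean of $\varphi$ on the base. A hub $v$ and its stars contribute at most $3qs(\varphi(v)-a)^2$ to the left side of (1), plus $4q$ times the energy on the stars and their attaching edges. Moreover,

$$s(\varphi(v)-a)^2\le2\sum_{u\sim v,\ u\text{ in the base}}\big[(\varphi(v)-\varphi(u))^2+(\varphi(u)-a)^2\big]. \tag{4}$$

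Summing over the hubs and applying (1) on the base proves the claim. We take $\tau_0=7\tau_B$.

*Lemma 3.5:* Assign names by a uniformly random bijection. Consider a level whose hub graph has girth above $2T$, and a crawler that makes at most $T$ distinct queries. Let $T'$ count its queries on the hubs, stars and attached base nodes of this level. Let $K$ count the stars of this level that it queries, other than a star containing the seed. Then $\mathbb EK\le20(s/x)\,\mathbb ET'$.

*Proof:* Call a node *private* to $v$ if it is unqueried and $v$ is its only queried neighbor. A star counted by $K$ is first queried at its center, which is then private to its hub. Call a queried hub *spent* once it has fewer than $x/4$ private nodes. A spent hub stays spent.

Condition on the transcript and on the true identities of the queried nod. Permuting the names of the nodes private to $v$ changes none of this information. Hence a query on such a name, when $v$ is not spent, finds a star center with probability at most $4s/x$. All these queries are counted in $T'$. Unspent hubs therefore contribute at most $4(s/x)\mathbb ET'$.

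To count spent hubs, let $Q$ be the set of queried hubs. Let $Q'$ be the set of hubs adjacent to a queried non-hub, so that $|Q\cup Q'|\le T'$. Let $Q''$ consist of the other hubs with at least two neighbors in $Q$. The hub edges that touch $Q$ form a forest, since a cycle among them would have length at most $2T$. If $e$ of these edges lie within $Q\cup Q'\cup Q''$, then

$$2|Q''|\le e\le T'+|Q''|,$$

so $e\le2T'$. Every hub has at least $x/2$ hub neighbors. A spent hub is therefore incident to at least $x/4$ of these $e$ edges. Thus at most $16T'/x$ hubs are spent, and each contributes at most $s$ stars. ■

*Proof of Theorem 3.4:* Build an index set $\mathcal J\subseteq\{2,\dots,J\}$ greedily. Start with $2$, and repeatedly add the first index at which $D_j$ has at least doubled. The omitted terms of $S$ are dominated by geometric series, so

$$\sum_{j\in\mathcal J}\sqrt{2^{-j}D_j}\ge S/5 .$$

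For each $j\in\mathcal J$, add a level with hub degree $x_j$ and

$$q=\Big\lfloor\frac\tau{\tau_0}\Big\rfloor,\qquad s_j=\Big\lceil\frac{x_j}{\tau2^jD_j}\Big\rceil,\qquad N_j=\frac{n_02^{-j}}{8\tau_0qs_j}.$$

The hypotheses give $s_j\le2x_j/(\tau2^jD_j)\le x_j/4$. Regular graphs of every degree and arbitrarily large girth exist [16]. We use disjoint copies of them as hub graphs, taking $n_0$ large and suitably divisible.

We check the profile. Level $j$ adds at most $n_02^{-j}/(4\tau_0)$ nodes, so $n\le2n_0$. The base together with the levels up to $j$ is an $(x_j,2^{-j},\tau)$-core. The hubs of level $j$ have total degree $N_jx_j\le n_0D_j/4$, and all non-hubs together have total degree at most $4n$. Since $D_j$ doubles along $\mathcal J$, the nodes of degree at most $x_j$ have total degree at most $n(4+D_j/2)\le nD_j$.

Apply Lemma 2.1 with the stars as blocks. At level $j$, take

$$\theta_j=\frac{\varepsilon\sqrt{2^jD_j}}{100\,S}.$$

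Since $2^{-j}\ge\varepsilon$ and $\sqrt{2^{-j}D_j}\le S$, we have $\theta_j\le1/100$. The stars of level $j$ contain at least a $2^{-j}/(16\tau_0)$ fraction of the nodes. Hence the expectations of $\bar f$ differ by at least

$$\sum_{j\in\mathcal J}\frac{2^{-j}\theta_j}{16\tau_0}\ge\frac{\varepsilon}{8000\,\tau_0}.$$

Let $T'_j$ be the query count of Lemma 3.5 for level $j$, so that $\sum_jT'_j\le T$. Allowing one more star for the seed, we get

$$\mathbb E_0\sum_{i\in\mathcal I}\theta_i^2\le10^{-4}+\sum_{j\in\mathcal J}\frac{40\,\theta_j^2}{\tau2^jD_j}\mathbb E_0T'_j\le10^{-4}\Big(1+\frac{40\,T}{T_\varepsilon}\Big)<\frac1{200}.$$

Lemma 2.1 applies, and by averaging we may fix the names. ■

## IV. RCMH on Scale-Free Graphs

An algorithm has *exponent* $\rho$ on a class if two conditions hold.

- For every $\eta>0$ there is a $C$ such that, for all $T$ and all graphs and attributes, the error is at most $CT^{-\rho}$ with probability at least $1-\eta$.
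- There is a $c>0$ such that, for every large $T$, some graph and attribute give error at least $cT^{-\rho}$ with probability at least $c$.

From now on, constants may depend on the fixed parameters, but never on $n$ or $T$. Put

$$\rho(\alpha,\kappa)=\min\Big\{\frac12,\ \frac{\kappa}{\kappa+\alpha}\Big\}.$$

*Theorem 4.1:* Let $\kappa>0$, $\gamma-2\le\kappa\le\gamma-1$ and $\alpha\in[0,1]$. Let $A$ and $\tau$ be large enough in terms of $\gamma,\kappa,\alpha$. The following hold on $\mathcal S(\gamma,\kappa)$.

(a) If $\alpha>2-\gamma$ and $\alpha\ne\kappa$, then RCMH has exponent $\rho(\alpha,\kappa)$.

(b) If $\alpha<2-\gamma$, then RCMH has exponent $0$.

(c) The best exponent of any crawler is $1/2$ if $\kappa>2-\gamma$, and $\kappa/(\kappa+2-\gamma)$ if $\kappa<2-\gamma$.

### A. The cost of rejection

The next two lemmas concern a single graph. We use them again in Section V.

*Lemma 4.2:* Let $T\ge4$ and $\alpha\ne\kappa$. Suppose that $G$ is $\kappa$-robust to depth $\log_2T$, and that $Z=\frac1n\sum_ud_u^{1-\alpha}$ is at most a constant. Then Theorem 3.1 holds for RCMH with $\Delta\le CT^{-\rho(\alpha,\kappa)}$.

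*Proof:* Take $g_j=(A2^{j/\kappa})^{-\alpha}$ and $J=\max\{2,\lceil\rho(\alpha,\kappa)\log_2T\rceil\}$. The sum $\sum_j2^{-j}/g_j$ is bounded if $\alpha<\kappa$, and it is $O(2^{J(\alpha/\kappa-1)})$ if $\alpha>\kappa$. In both cases, both terms of $\Delta$ have the stated order. ■

For the converse, let $\delta$ be the minimum degree and fix $\Lambda\ge1$. An $x$-*trap* is a node of degree $\delta$ whose neighbors all have degrees in $[x,\Lambda x]$. Traps already spoil the estimate of the degree distribution, which is the benchmark used in [3].

*Lemma 4.3:* Assume the hypotheses of Lemma 4.2 with $\alpha>\kappa$, and fix $\delta$, $\Lambda$ and $b>0$. Let $f(u)=\mathbf 1\{d_u=\delta\}$. Suppose that $\bar f\le1-b$ and that there are at least $bnx^{-\kappa}$ $x$-traps. There are constants $C_0,c>0$ such that, if $x$ is large and

$$C_0x^{\kappa+\alpha}\le T\le2C_0x^{\kappa+\alpha},$$

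then $|\hat f-\bar f|\ge cT^{-\kappa/(\kappa+\alpha)}$ with probability at least $c$.

*Proof:* Write $\rho=\kappa/(\kappa+\alpha)$, and let $\sigma$ be the first time at a trap. If $\sigma\ge T/2$, the estimate of the fraction of traps from the first $\lfloor T/2\rfloor$ steps is zero. Its error is then at least $bC_0^\rho T^{-\rho}$. By Lemma 4.2, a large $C_0$ therefore ensures $\mathbb P(\sigma<T/2)\ge1/2$.

Let $H$ be the number of consecutive steps spent at this trap, and let $Y_0,Y_1,\dots$ be the walk after it leaves. Given $X_0,\dots,X_\sigma$, the variable $H$ is independent of $Y$ and is geometric with mean of order $x^\alpha$. Put $k=\lceil x^\alpha\rceil$, which has order $T^{1-\rho}=o(T)$. Each of the events $\{H\le k\}$ and $\{3k\le H\le4k\}$ has conditional probability at least a constant $c_0>0$.

Let $\varphi=(f-\bar f)/m$. On nodes of degree $\delta$ it equals $a=(1-\bar f)\delta^{\alpha-1}$, which lies in $[b/\delta,1]$. Elsewhere it lies in $[-1,0]$. Fix the past and $Y$, with $\sigma<T/2$, and regard $\sum_{i<T}\varphi(X_i)$ as a function $U(H)$ of $H\le4k$. Then

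$$U(H+1)-U(H)=a-\varphi(Y_{T-\sigma-H-1})\ge a\,\mathbf 1\{f(Y_{T-\sigma-H-1})=0\}. \tag{5}$$

Let $\mathcal W$ be the event that $f(X_i)=0$ for at least $ak/4$ indices $i\in[T-2k,T-k)$. If $\mathcal W$ fails, the average of $\varphi$ over this window is at least $a/2$. The law of the walk always has density at most $Z$ with respect to $\mu$. So (2), applied to $k$ steps, gives $\mathbb P(\mathcal W^c)=O(k^{-\rho})$.

If $\sigma<T/2$, $H\le k$ and $\mathcal W$ all hold, then (5) gives $U(3k)-U(k)\ge a^2k/4$. Hence the event

$$\{\sigma<T/2,\ \ U(3k)-U(k)\ge a^2k/4\}$$

has probability at least $c_0/4$ for large $x$. This event depends only on the past and $Y$. On it, since $U$ is nondecreasing, we have $|U(H)|\ge a^2k/8$ either for all $H\le k$ or for all $H\in[3k,4k]$. So this bound holds with probability at least $c_0^2/4$.

The denominator of $\hat f$ is at most $T$. The error is therefore at least $a^2k/(8T)$, which has order $T^{-\rho}$. ■

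### B. Proof of Theorem 4.1

*Part (a).* The degree tail gives $Z\le1+A\int_1^\infty x^{1-\alpha-\gamma}dx$, which is finite because $\alpha>2-\gamma$. Lemma 4.2 gives the upper bound.

Every crawler has worst-case error $\Omega(T^{-1/2})$. To see this, apply Lemma 2.1 to a cubic expander, with single nodes as blocks and $\theta=(200T)^{-1/2}$. This settles the case $\alpha<\kappa$.

For $\alpha>\kappa$, choose an integer $x$ related to $T$ as in Lemma 4.3. Use the construction of Section III-C with one level, where $q=1$, $s=\lfloor x/4\rfloor$, and

$$n_0x^{-\kappa}/4\le Ns\le n_0x^{-\kappa}/2 .$$

There are $O(nx^{-\kappa-1})=O(nx^{1-\gamma})$ hubs, and all other degrees are at most $4$. The base serves as the $j$th core when $2^{-j}\ge x^{-\kappa}$, and the whole graph serves otherwise. Thus the graph lies in $\mathcal S(\gamma,\kappa)$. Its $Ns$ leaves are $x$-traps, so Lemma 4.3 applies with $b=1/8$.

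*Part (b).* Choose a large integer $\lambda$ and an integer $r$ with $2\lambda^\alpha\le r\le\lambda^{2-\gamma}\le\lambda/8$. Build layers $L_0,\dots,L_{T+2}$ with $|L_{j+1}|=(r/\lambda)|L_j|$, and place a cubic expander on $L_0$. Join consecutive layers by biregular graphs, so that a node of $L_j$ has $r\lambda^j$ neighbors in $L_{j+1}$ and $\lambda^j$ neighbors in $L_{j-1}$. This is possible when $|L_0|$ is large and suitably divisible.

Let $a$ be the mean of $\varphi$ on $L_0$, and put $v_j=\sum_{u\in L_j}(\varphi(u)-a)^2$. Let $e_j$ be the energy between $L_j$ and $L_{j+1}$. Summing over these edges gives

$$\lambda^{j+1}v_{j+1}\le2e_j+2r\lambda^jv_j,\qquad\text{so}\qquad v_{j+1}\le2e_j+v_j/4 .$$

Hence $L_0\cup\dots\cup L_j$ satisfies (1) with an absolute constant. Its degrees are at most $\lambda^{j+1}$, and it omits at most $2n\lambda^{(j+1)(1-\gamma)}$ nodes. Since $\kappa\le\gamma-1$, the graph lies in $\mathcal S(\gamma,\kappa)$ once $A$ is large in terms of $\lambda$ and $\gamma$.

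The seed lies in $L_0$ with probability at least $1/2$. Condition on this event. The layer index is a Markov chain, and during the first $T$ steps it does not reach the last two layers. From any $j\ge1$ that it reaches, it moves down with probability $1/(r+1)$ and up with probability $r\lambda^{-\alpha}/(r+1)\ge2/(r+1)$. So the expected number of steps spent in $L_0$ is at most a constant $M\ge1$, independent of $T$.

The estimate reads $f$ only at visited nodes. Apply Lemma 2.1 with the nodes of $L_0$ as blocks and $\theta=(200M)^{-1/2}$. It gives a constant error with constant probability.

*Part (c).* If $\kappa>2-\gamma$, some $\alpha\in[0,1]$ lies strictly between $2-\gamma$ and $\kappa$. Part (a) and the general bound $\Omega(T^{-1/2})$ then give the claim.

Now let $\beta=2-\gamma>\kappa$, and put $x_j=\lfloor A2^{j/\kappa}\rfloor$. By the degree tail, every graph in the class has profile $(\tau,x_j,C2^{j\beta/\kappa})$. For this profile, $T_\varepsilon$ has order $\varepsilon^{-1-\beta/\kappa}$. Theorem 3.2 gives error $O(T^{-\kappa/(\kappa+\beta)})$.

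For the converse, apply Theorem 3.4 to the profile $(\tau_0,x_j,8\cdot2^{j\beta/\kappa})$, whose $T_\varepsilon$ has the same order. Its hypotheses hold for $A\ge16\tau_0$, because $\kappa+\beta\le1$. In the graph constructed there, level $j$ has at most $nD_j/x_j\le8nx_j^{1-\gamma}$ hubs, and all non-hubs have degree at most $4$. The $x_j$ grow geometrically, so this graph lies in $\mathcal S(\gamma,\kappa)$ for large $A$. ■

**Discussion.** For $\gamma<2$, substitute $2^{-j}\asymp x_j^{-\kappa}$ and $D_j\asymp x_j^{2-\gamma}$ into the optimal weights. This gives $g_j\asymp S^{-1}x_j^{-(\kappa+2-\gamma)/2}$. Up to constant factors, and apart from the floor and the cutoff in (3), the optimal walk is thus RCMH with $\alpha$ halfway between $2-\gamma$ and $\kappa$. If $\kappa$ is unknown, taking $\alpha$ slightly above $2-\gamma$ approaches the best exponent for every $\kappa$. Degree exponents below $2$ have been reported for several social networks [17].

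## V. Expanders and Random Graphs

We now determine $\kappa$ for two standard families. Write ${\rm vol}(W)=\sum_{u\in W}d_u$, and let $e(W,W')$ count the edges between disjoint sets. A graph has conductance at least $\Phi$ if $e(W,V\setminus W)\ge\Phi\,{\rm vol}(W)$ whenever ${\rm vol}(W)\le{\rm vol}(V)/2$.

### A. Expanders

*Theorem 5.1:* Let $G$ have degree exponent $\gamma>2$ and conductance at least a fixed $\Phi\in(0,1]$. Let $\alpha\ne\gamma-2$.

(a) For every attribute, RCMH has error at most $C_\eta T^{-\rho(\alpha,\gamma-2)}$ with probability at least $1-\eta$.

(b) Let $\alpha>\gamma-2$, fix $b,\Lambda,x_0$, and let $T$ be large. Suppose that, for all $x_0\le x\le T^{1/(\gamma-2+\alpha)}$, at least $bnx^{2-\gamma}$ leaves have a neighbor of degree in $[x,\Lambda x]$. Then the estimated fraction of leaves has error at least $cT^{-\rho(\alpha,\gamma-2)}$ with probability at least $c$.

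*Proof:* We use the usual pruning argument for expanders with faults [18]. Let $R=\{u:d_u>x\}$, so that ${\rm vol}(R)=O(nx^{2-\gamma})$. Take $x$ large enough that ${\rm vol}(R)\le\Phi\,{\rm vol}(V)/24$.

Start with $W=V\setminus R$. While there is a set $Q\subseteq W$ with

$${\rm vol}(Q)\le{\rm vol}(W)/2\qquad\text{and}\qquad e(Q,W\setminus Q)<\Phi\,{\rm vol}(Q)/4,$$

remove one from $W$. We may take it to be connected. Let $\Pi$ be the union of the removed sets. At all times, $e(\Pi,W)\le\Phi\,{\rm vol}(\Pi)/4$.

We claim that ${\rm vol}(\Pi)\le4\,{\rm vol}(R)/\Phi\le{\rm vol}(V)/6$ throughout. If this holds before a removal, then ${\rm vol}(\Pi)\le\frac23{\rm vol}(V)$ after it. The conductance bound then gives

$$\tfrac\Phi2{\rm vol}(\Pi)\le e(\Pi,V\setminus\Pi)\le\tfrac\Phi4{\rm vol}(\Pi)+{\rm vol}(R),$$

which restores the claim.

When the process stops, apply Cheeger's inequality to $G[W]$, with loops added to restore the degrees. We obtain

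$$\min_a\sum_{u\in W}d_u(\varphi(u)-a)^2\le\frac{32}{\Phi^2}\sum_{uv\in E(W)}(\varphi(u)-\varphi(v))^2. \tag{6}$$

Thus $W$ is a core that omits $O(nx^{2-\gamma})$ nodes. So $G$ is $(\gamma-2)$-robust to every depth, for suitable constants. Also $Z\le d_{\rm avg}$ is bounded, and Lemma 4.2 gives (a).

For (b), the leaves in the hypothesis are $x$-traps. The total degree of the non-leaves is at least the number of leaves. By the degree tail, the fraction of non-leaves is therefore bounded away from zero. Lemma 4.3 applies. ■

### B. The configuration model

Draw $n$ independent degrees from a law with minimum value $\delta\ge3$ and $\mathbb P(d>x)\asymp x^{1-\gamma}$, where $\gamma>2$. Add one half-edge if the total is odd, and pair the half-edges uniformly at random.

We use two published facts about this multigraph.

- A configuration model with minimum degree at least $3$ and total degree $O(n)$ has conductance at least a constant $\Phi>0$, with probability tending to one [19].
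- The fraction of nodes with a given property of their bounded-radius neighborhood converges in probability. The limit is the probability of that property in the Galton-Watson tree whose root has the given degree law and whose other nodes have size-biased degrees [20].

*Theorem 5.2:* Put $\alpha_c=\delta(\gamma-2)$, and let $\alpha\ne\alpha_c$. For each fixed large $T$, the following hold with probability tending to one as $n\to\infty$. The constants do not depend on $T$.

(a) For every attribute, RCMH has error at most $C_\eta T^{-\rho(\alpha,\alpha_c)}$ with probability at least $1-\eta$.

(b) If $\alpha>\alpha_c$, the estimated fraction of nodes of degree $\delta$ has error at least $cT^{-\alpha_c/(\alpha_c+\alpha)}$ with probability at least $c$.

*Proof:* Fix a large $x$ and prune as above. Put $p={\rm vol}(R)/{\rm vol}(V)$, which has order $x^{2-\gamma}$. We show that all but $O(p^\delta n)$ of the pruned nodes can be put back.

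Each connected component $Q$ of $G[\Pi]$ is a union of removed sets, so $e(Q,W)\le\Phi\,{\rm vol}(Q)/4$. The conductance bound then gives $e(Q,R)\ge3\Phi\,{\rm vol}(Q)/4$.

Condition on the degrees. For $v\le{\rm vol}(V)/6$, the probability that a given node lies in a connected set $Q\subseteq V\setminus R$ with ${\rm vol}(Q)=v$ and $e(Q,R)\ge r$ is at most

$$4^v(2p)^r. \tag{7}$$

Indeed, explore $Q$ from that node by pairing one half-edge at a time. Record whether each partner lies in $R$, in $Q$, or elsewhere. There are at most $4^v$ possible records, and a record determines the exploration. Each pairing into $R$ has conditional probability at most $2p$.

Let $\ell=\lceil2\delta/\Phi\rceil$. Sum (7) over $v\ge\ell$ with $r=3\Phi v/4$. For small $p$, the expected fraction of nodes in such sets is $O(p^\delta)$. The same order holds with probability tending to one. For $v\le L$ this follows from local convergence, and the contribution of $v>L$ has expectation tending to zero as $L\to\infty$. This bounds the components of $G[\Pi]$ of volume at least $\ell$.

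Next consider a component of volume below $\ell$ with no edge to $W$. By local convergence, only $o(n)$ nodes lie in such components that contain a cycle. A tree on $i$ nodes has at least $\delta i-2(i-1)\ge\delta$ outgoing edges, and here they all end in $R$. By (7) and local convergence, these components also contain $O(p^\delta n)$ nodes.

Add every remaining component of $G[\Pi]$ to $W$. Each has fewer than $\ell$ nodes and is attached to some $u\in W$. A node $u$ receives at most $d_u$ components. By the Cauchy-Schwarz inequality along paths, the added nodes contribute to the left side of (1) at most $2\ell^2$ times the added energy, plus $2\ell\sum_{u\in W}d_u(\varphi(u)-a)^2$. By (6), the enlarged set satisfies (1) with a constant independent of $x$.

This core omits $O(n(x^{-\alpha_c}+x^{1-\gamma}))$ nodes. So the graph is $\kappa$-robust to any fixed depth, with $\kappa=\min\{\alpha_c,\gamma-1\}$ and constants independent of the depth. Since $\gamma-1>1\ge\alpha$, we have $\alpha\ne\kappa$ and $\rho(\alpha,\kappa)=\rho(\alpha,\alpha_c)$. Lemma 4.2 proves (a).

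For (b) we have $\kappa=\alpha_c$. Choose $\Lambda$ so that a size-biased degree lies in $[x,\Lambda x]$ with probability $\Omega(x^{2-\gamma})$. By local convergence, the fraction of $x$-traps is $\Omega(x^{-\alpha_c})$. The fraction of nodes of degree $\delta$ tends to a limit below one. Lemma 4.3 completes the proof. ■

For example, take $\gamma=2.1$ and $\delta=3$. Then RW and every RCMH walk with $\alpha<0.3$ have error $O(T^{-1/2})$, while the error of MH has order $T^{-3/13}$.

## VI. Conclusion

The cost of estimating node averages by crawling is governed by the sum $\sum_j\sqrt{2^{-j}D_j}$. This sum balances the fraction of nodes hidden behind hubs against the number of edges that must be searched to reach them. A weighted Metropolis walk attains the resulting bound, and under the conditions of Theorem 3.4 no crawler improves on it in the worst case. On the scale-free classes, the two drawbacks identified in [3] become the two ends of the window $2-\gamma<\alpha<\kappa$.

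The results determine errors up to constant factors. They do not identify the best constant within the window, and they leave open the logarithmic corrections at its endpoints.
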